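# Sublinear Terms That Preserve the Frank–Wolfe Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite sublinear functions $h$ are characterized for which every quadratic form plus $h$, if bounded below on a given polyhedral cone $P$, attains its infimum there. The property is equivalent to the absence of flat asymptotes for one level set of $h$, and to an iterated test along half-lines. When $P$ has interior points and $h$ is negative somewhere on $P$, the cones $\{x\in P:h(x)\le0\}$ that can occur are determined: their polars must have countably many extreme rays, but need not be polyhedral. This rests on a countable counterpart of Mirkil's theorem: a convex cone in $\mathbb R^n$ is the barrier cone of a closed convex set without flat asymptotes if and only if it is countably generated. Attainment on all polyhedra holds exactly for piecewise linear $h$. For rational data and $h(x)=(x^TBx)^{1/2}$ with $\operatorname{rank}B\ge2$, it holds exactly when $B$ does not represent 1 over the rationals.

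**Key Words.** Nondifferentiable programming, sublinear functions, Frank–Wolfe theorem, complementarity problems, flat asymptotes, barrier cones.

## 1. Introduction

Let $C$ be a nonempty compact convex subset of $\mathbb R^n$, let $D$ be a symmetric matrix, and let $P$ be a polyhedral convex cone. For a cone $Q$, write $Q^*=\{y:y^Tx\ge0,\ \forall x\in Q\}$. We study the program

$$
(\mathrm P):\quad \text{minimize } F(x)=\tfrac12x^TDx+h(x),\quad\text{subject to } x\in P,
$$

where $h(x)=\max_{y\in C}y^Tx$. Every finite sublinear function has this form. It is Lipschitz continuous, and $\partial h(x)=\{y\in C:y^Tx=h(x)\}$. The stationary points of (P) are given by the complementarity problem

$$
(\mathrm{CP}):\quad\text{find } x\in P,\ y\in\partial h(x)\ \text{ with }\ Dx+y\in P^*,\quad x^T(Dx+y)=0.
$$

For positive semidefinite $D$, the dual program of Parida and Sen (Ref. 1) becomes

$$
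(\mathrm{DP}):\quad\text{maximize } -\tfrac12\xi^TD\xi,\quad\text{subject to } D\xi+y\in P^*,\ y\in C.
$$

If $h$ is linear, then $F$ attains its infimum on every nonempty polyhedron on which it is bounded below. This is the theorem of Frank and Wolfe (Ref. 3). Parida and Sen (Refs. 1 and 2) sought sufficient conditions for attainment when $h$ is sublinear. Other classes of objectives were treated by Perold (Ref. 4), and added terms of superquadratic growth by Lee, Li, and Pham (Ref. 5, Lemma 3.1).

We ask exactly which sublinear terms can replace the linear one. Call $h$ *admissible on $P$* if, for every symmetric $D$ such that $F$ is bounded below on $P$, the program (P) has an optimal solution.

The answer involves asymptotes in the sense of Klee (Ref. 6). A flat, that is, an affine subspace, is an *asymptote* of a closed convex set if it misses the set but lies at distance zero from it. A closed convex set has no asymptote if and only if all its orthogonal projections are closed. Martínez-Legaz, Noll, and Sosa (Ref. 7, Theorem 1) showed that this property characterizes attainment for convex quadratic functions. On general convex sets, it does not suffice for nonconvex ones (Ref. 8; see Ref. 7, Example 1). In Section 2, we show that for the set

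$$
M=\{x\in P:h(x)\le-1\} \tag{1}
$$

it does characterize admissibility, with no convexity assumption on $F$.

Section 3 determines what this means geometrically. By Mirkil's theorem (Ref. 9), a closed convex cone whose two-dimensional projections are all closed is polyhedral. The closest extension known to us is Theorem 2 of Ref. 7: if the sum of a compact set and a closed convex cone has no asymptote, then the cone is polyhedral. This suggests that $\{x\in P:h(x)\le0\}$ should be polyhedral whenever $h$ is admissible and negative somewhere on $P$. We prove this for semialgebraic $C$. In general it is false, and the exact condition is countability.

Section 4 deals with arbitrary polyhedra, first for real data and then for rational data. Attainment under rational data has recently been studied, for quadratic constraints, by Del Pia and Sommerfeld (Ref. 10).

Throughout, countable means finite or countably infinite, and cones contain the origin.

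## 2. Attainment Conditions

We begin with a known result, which is a special case of Theorem 27.3 of Ref. 11.

**Theorem 2.1.** Let a finite sublinear function $\varphi$ be bounded below on a nonempty polyhedron $Y$. If its infimum is not attained, then $Y$ has a recession direction $t$ with $\varphi(t)=0<\varphi(-t)$.

We also use Hoffman's bound (Ref. 12): the distance from a point to the solution set of a consistent finite linear system is at most a constant times the violation of the system at that point.

**Lemma 2.1.** Let $F$ be bounded below on the nonempty polyhedron $X=\{x:Ax\le b\}$. Then there are a row set $I$ and a vector $g$ with the following properties. If $\Pi$ is the orthogonal projection onto $V=\ker A_I$, the polyhedron

$$
Y=\{x\in X:A_Ix=b_I,\ \Pi Dx=g\}
$$

is nonempty, $\inf_YF=\inf_XF$, and $\frac12x^TDx-g^Tx$ is constant on $Y$. If $b=0$, then $x^TDx$ is constant on $Y$.

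**Proof.** Let $x^k$ minimize the coercive function $F(x)+\|x\|/k$ on $X$. Then $F(x^k)\to\inf_XF$. Passing to a subsequence, assume that all $x^k$ have the same active set $I$. Let $L$ be a Lipschitz constant of $h$. Small displacements of $x^k$ in $V$ are feasible, so

$$
\|\Pi Dx^k\|\le L+1.
$$

We may therefore assume that $\Pi Dx^k\to g$. Linear images of polyhedra are closed, so $Y\ne\emptyset$. By Hoffman's bound, there are $d^k\to0$ with $x^k+d^k\in Y$. Since $d^k\in V$,

$$
F(x^k+d^k)-F(x^k)\le(2L+1)\|d^k\|+\tfrac12(d^k)^TDd^k\to0.
$$

Hence, the two infima agree. For $x,x'\in Y$, we have $x'-x\in V$, and so

$$
\tfrac12x'^TDx'-\tfrac12x^TDx=\tfrac12(x'-x)^TD(x'+x)=g^T(x'-x).
$$

If $b=0$, then $x,x'\in V$, and $g^Tx'=x'^TDx=g^Tx$. □

**Lemma 2.2.** A flat $E$ is an asymptote of the set (1) if and only if the infimum of $h$ on $E\cap P$ equals $-1$ and is not attained.

**Proof.** Let $x^k\in M$ and $\operatorname{dist}(x^k,E)\to0$. The projection of $P$ along $E$ is closed, so $E\cap P\neq\emptyset$. Hoffman's bound gives $\operatorname{dist}(x^k,E\cap P)\to0$, whence $\inf_{E\cap P}h\le-1$. If $E$ misses $M$, this infimum equals $-1$ and is not attained.

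Conversely, let the infimum be $-1$ and unattained. Then $E$ misses $M$. By homogeneity, there is an $e\in P$ with $h(e)=-1$. For every $x\in E\cap P$, the point $x+(h(x)+1)e$ belongs to $M$. Hence, $\operatorname{dist}(E,M)=0$. □

By scaling, $M$ has no asymptote if and only if $h$ attains every *finite negative* infimum on sets of the form $E\cap P$.

Now, let $t\in P$ and $h(t)=0$. Then $h(x+\lambda t)$ is nonincreasing in $\lambda$, and its limit is a directional derivative:

$$
h_t(x):=\lim_{\lambda\to\infty}h(x+\lambda t)=h'(t;x)=\max\{y^Tx:y\in C,\ y^Tt=0\}. \tag{2}
$$

Put $P_t=P+\mathbb Rt$, and call $(h_t,P_t)$ a *derived pair* of $(h,P)$. This operation is a form of facial reduction (Ref. 13). The function $h_t$ is invariant under translation along $t$, and $h_t\le h$. Consequently, for every polyhedron $Y$ with recession direction $t$,

$$
\inf_Yh=\inf_{Y+\mathbb Rt}h_t. \tag{3}
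$$

**Condition 2.1. Half-Line Condition.** If $x,t\in P$, $h(t)=0$, and $h_t(x)<0$, then $h(x+\lambda t)=h_t(x)$ for all large $\lambda$.

This condition holds if and only if no line is an asymptote of $M$. Indeed, an unattained finite infimum of $h$ on a closed interval of a line is approached along a half-line, whose direction $t$ must satisfy $h(t)=0$. The assertion thus follows from Lemma 2.2.

**Theorem 2.2.** The following statements are equivalent.

(a) The function $h$ is admissible on $P$.

(b) Problem (CP) has a solution for every symmetric $D$ such that $F$ is bounded below on $P$.

(c) For every positive semidefinite $D$ such that (DP) is feasible, (P) and (DP) have optimal solutions with equal values.

(d) The set $M$ has no asymptote.

(e) Condition 2.1 holds for $(h,P)$ and for all pairs obtained from it by repeated derivation.

When they hold, $h$ is admissible on every polyhedral cone contained in $P$.

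**Proof.** (a) ⇒ (b). If $x$ solves (P), then the first-order condition shows that $x$ minimizes the convex function $\xi\mapsto\xi^TDx+h(\xi)$ on $P$. The sum rule (Ref. 11, Theorem 23.8) gives a solution of (CP).

(b) ⇒ (c). For $x\in P$ and $(\xi,y)$ feasible for (DP),

$$
F(x)\ge\tfrac12x^TDx+y^Tx\ge\tfrac12x^TDx-\xi^TDx\ge-\tfrac12\xi^TD\xi.
$$

Thus, $F$ is bounded below, and (CP) has a solution $(x,y)$. This pair is feasible for (DP), and $F(x)=-\frac12x^TDx$.

(c) ⇒ (d). Let $E$ be a flat with $\inf_{E\cap P}h=-1$. Since $C$ is compact, the minimax theorem gives $y\in C$ with

$$
\inf\{y^Tx:x\in E\cap P\}=-1.
$$

By linear programming duality, there is a $w$ such that $y-w\in P^*$ and $w^Tx=-1$ on $E$. Adapting the squared-distance test of Ref. 7, define a positive semidefinite $D$ by

$$
x^TDx=(w^Tx)^2+\operatorname{dist}(x,\operatorname{span}E)^2.
$$

For $\xi\in E$, we have $D\xi=-w$, so (DP) is feasible. Moreover,

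$$
F(x)+\tfrac12=\tfrac12(w^Tx+1)^2+\tfrac12\operatorname{dist}(x,\operatorname{span}E)^2+\big(h(x)-w^Tx\big).
$$

The three terms are nonnegative on $P$, and their sum has infimum zero on $E\cap P$. Hence, all three vanish at an optimal solution $x$ of (P). The first two give $x\in E$, and the third gives $h(x)=-1$. Now, apply Lemma 2.2.

(d) ⇒ (e). Since (d) implies Condition 2.1, it suffices to show that (d) passes to a derived pair. Let $v=\inf_{E\cap P_t}h_t$ be finite and negative, and put $Y=(E+\mathbb Rt)\cap P$. By (3), $\inf_Yh=v$. By (d), this infimum is attained at some $x+\lambda t$ with $x\in E$. Then $x\in P_t$ and $h_t(x)\le v$, as required.

(e) ⇒ (a). We first show that $h$ attains every finite negative infimum $v$ on a polyhedron $Y\subseteq P$. We use induction on $\dim\operatorname{span}C$, the case of dimension zero being vacuous.

If $v$ is not attained, Theorem 2.1 gives a recession direction $t$ of $Y$ with $h(t)=0<h(-t)$. The set $C\cap t^\perp$ then spans a smaller subspace than $C$, and $(h_t,P_t)$ satisfies (e). By (3) and the induction hypothesis, $h_t(x)=v$ for some $x\in Y+\mathbb Rt$. We may take $x\in Y$. Condition 2.1 gives $h(x+\lambda t)=v$ for large $\lambda$, a contradiction.

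Now, let $F$ be bounded below on a polyhedral cone $X\subseteq P$. Then $x^TDx\ge0$ on $X$. If $\inf_XF=0$, the origin is optimal. Otherwise, $\inf_XF<0$. Take $Y$ from Lemma 2.1, with $b=0$. On $Y$, the quadratic term is a nonnegative constant, so $\inf_Yh$ is finite and negative. It is therefore attained, at a minimizer of $F$ on $X$. This proves (a) and the last assertion. □

For the norm terms considered in Ref. 2, the criterion becomes explicit.

**Corollary 2.1.** Let $\operatorname{int}P\ne\emptyset$, and let $h(x)=c^Tx+\|Sx\|_p$, with $1<p<\infty$ and $\operatorname{rank}S\ge2$. Then $h$ is admissible on $P$ if and only if either $h\ge0$ on $P$ or every zero of $h$ in $P$ lies in $\ker S$.

**Proof.** In the first case, $M$ is empty. In the second, every zero $t\in P$ satisfies $h(-t)=0$, so Theorem 2.1 and Lemma 2.2 give (d).

If neither case holds, take $t\in P$ with $h(t)=0$ and $St\ne0$. The nonempty open set $\{x\in\operatorname{int}P:h(x)<0\}$ contains an $x$ for which $Sx$ and $St$ are linearly independent. Then $h(x+\lambda t)$ is strictly convex in $\lambda$, and Condition 2.1 fails. □

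## 3. Existence of Admissible Functions

For a nonempty closed convex set $M$, write $\sigma_M(y)=\sup_{x\in M}y^Tx$. The *barrier cone* of $M$ is $\{y:\sigma_M(y)<\infty\}$. A cone is *countably generated* if it consists of the finite nonnegative combinations of a countable set; no closure is taken. In the next theorem, $M$ is not restricted to the form (1).

**Theorem 3.1.** A convex cone $K\subseteq\mathbb R^n$ is the barrier cone of a nonempty closed convex set without asymptotes if and only if $K$ is countably generated.

**Proof.** Let $K$ be the barrier cone of such a set $M$. For a subspace $L$, the orthogonal projection $M_L$ of $M$ onto $L$ is closed and has no asymptote. Its barrier cone in $L$ is $K\cap L$. By an exposed face of $K$, we mean a set $K\cap t^\perp$ with $t\in-K^*$. Every such $t$ is a recession direction of $M$.

*Step 1. The cone $K$ has countably many exposed rays.* We may assume that $K$ is not itself a ray. Let $K\cap t^\perp=\mathbb R_+y$ be an exposed ray, so that $t\ne0$. The closed convex set $M_{t^\perp}$ has barrier cone $\mathbb R_+y$. Therefore,

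$$
M_{t^\perp}=\{x\in t^\perp:y^Tx\le\sigma_M(y)\}.
$$

Let $H=\{x:y^Tx=\sigma_M(y)\}$. Since $y^Tt=0$, it follows that

$$
H=(M\cap H)+\mathbb Rt.
$$

But $t$ is a recession direction of $M\cap H$. Hence, $M\cap H$ has affine hull $H$, and has dimension $n-1$.

If $M$ has empty interior, then $H=\operatorname{aff}M$, which leaves at most two rays. Otherwise, fix an interior point of $M$. The pyramids with this apex and with the different bases $M\cap H$ have nonempty, pairwise disjoint interiors, so there are countably many of them.

Note that this step uses only the absence of asymptotes that are lines.

*Step 2. The cone $K$ has countably many exposed faces.* An exposed face that is a subspace equals $K\cap(-K)$. Let $\Phi=K\cap t^\perp$ be any other exposed face, and let $d$ be its dimension.

Consider the subspaces $L$ of dimension $n-d+1$ whose intersection with $\operatorname{span}\Phi$ is a line meeting the relative interior $\operatorname{ri}\Phi$. They form a nonempty open subset of the Grassmannian, so one of them is spanned by rational vectors. For this $L$, take $y\in L\cap\operatorname{ri}\Phi$. Since $\Phi$ is not a subspace, $-y\notin\Phi$. Thus,

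$$
\Phi\cap L=\mathbb R_+y,
$$

and this ray is exposed in $K\cap L$ by the projection of $t$ onto $L$.

There are countably many rational subspaces $L$. By Step 1 applied to $M_L$, each yields countably many exposed rays. Finally, the ray determines $\Phi$, because distinct faces have disjoint relative interiors.

*Step 3. The cone $K$ is countably generated.* We use induction on $\dim K$, the case $K=\{0\}$ being trivial. The cone is the union of $\operatorname{ri}K$ and its proper exposed faces. The convex hull of a countable dense subset of $K$ contains $\operatorname{ri}K$. Each proper exposed face $\Phi$ has smaller dimension and is the barrier cone of $M_{\operatorname{span}\Phi}$, so it is countably generated. Step 2 completes the proof of necessity.

Conversely, let $K$ be generated by $y^1,y^2,\dots$, with $\|y^j\|\le1$, and put

$$
M=\{x:x^Ty^j\le j,\ \forall j\}.
$$

The set $Z=\operatorname{conv}(\{0\}\cup\{y^j/j\}_j)$ is compact. By the bipolar theorem, $\{y:\sigma_M(y)\le1\}=Z$. Hence, the barrier cone of $M$ is $K$.

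To exclude asymptotes, it suffices to prove the following for every flat $E$ and index set $J$. If the system

$$
x\in E,\qquad x^Ty^j\le j+\varepsilon,\quad j\in J, \tag{4}
$$

is solvable for every $\varepsilon>0$, then it is solvable for $\varepsilon=0$.

We use induction on $\dim E$. Take solutions for a sequence $\varepsilon\to0$. If they have a cluster point, we are done; this covers $\dim E=0$. Otherwise, normalization gives a unit vector $t$ parallel to $E$ with $t^Ty^j\le0$ for all $j\in J$. Put

$$
J'=\{j\in J:t^Ty^j=0\}.
$$

The inequalities indexed by $J'$ are invariant along $t$. By the induction hypothesis, they have an exact solution $x\in E\cap t^\perp$. This point can violate only the finitely many inequalities with $j<\|x\|$ and $j\notin J'$. Hence, $x+\lambda t$ solves (4) with $\varepsilon=0$ for large $\lambda$. □

We return to (P), with $\operatorname{int}P\ne\emptyset$; this can always be arranged by working in $\operatorname{span}P$. If $h\ge0$ on $P$, then $h$ is admissible. Otherwise,

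$$
R=\{x\in P:h(x)\le0\} \tag{5}
$$

is a closed convex cone with nonempty interior, and $R\ne\mathbb R^n$. For $e\in P$ with $h(e)=-1$, the set (1) satisfies

$$
e+R\subseteq M\subseteq R. \tag{6}
$$

Thus, its barrier cone is $-R^*$.

**Theorem 3.2.** Let $R\subseteq P$ be a closed convex cone with nonempty interior, $R\ne\mathbb R^n$. The following statements are equivalent.

(a) The cone $R$ has the form (5) for a finite sublinear $h$ that is admissible on $P$ and negative somewhere on $P$.

(b) The cone $R^*$ has countably many extreme rays.

If (b) holds, $h$ can be chosen admissible on every polyhedral cone in $\mathbb R^n$.

**Proof.** Under (a), Theorems 2.2 and 3.1, together with (6), show that $R^*$ is countably generated. Every extreme ray must contain a generator, so (b) follows.

Assume (b), and take $e\in\operatorname{int}R$. The set

$$
\Omega=\{y\in-R^*:y^Te=-1\}
$$

is nonempty, compact, and convex, with countably many extreme points $y^1,y^2,\dots$. We attach to these points weights tending to 1, a device borrowed from Fonf's polyhedral renormings of Banach spaces (Ref. 14). Put $\alpha_j=1-2^{-j}$. For each nonempty face $\Phi$ of $\Omega$, let $h^\Phi$ be the support function of the compact set

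$$
\Phi\cup\{\alpha_jy^j:y^j\in\Phi\}.
$$

The function $h=h^\Omega$ satisfies $h(e)<0$ and $\{x:h(x)\le0\}=R$. We verify (e) of Theorem 2.2 for the pair $(h,\mathbb R^n)$.

Let $h^\Phi(t)=0$. Then $\Psi=\Phi\cap t^\perp$ is a nonempty face of $\Omega$, and (2) gives $(h^\Phi)_t=h^\Psi$. Thus, all repeatedly derived functions belong to this family, and it remains to check Condition 2.1 for $h^\Phi$.

Suppose that $v=h^\Psi(x)<0$. The negative number $\sigma_\Psi(x)$ is attained at an extreme point $y^i$, so

$$
\sigma_\Psi(x)<\alpha_i\sigma_\Psi(x)\le v.
$$

By (2), $\sigma_\Phi(x+\lambda t)$ decreases to $\sigma_\Psi(x)$. Hence, there are $w<v$ and $\lambda_0$ such that

$$
\sigma_\Phi(x+\lambda t)\le w,\qquad\lambda\ge\lambda_0.
$$

Since $\alpha_jw\to w$, all but finitely many $j$ with $y^j\in\Phi$ satisfy

$$
\alpha_j(x+\lambda t)^Ty^j\le\alpha_jw<v,\qquad\lambda\ge\lambda_0.
$$

For each remaining $j$, the left-hand side is at most $v$ if $y^j\in\Psi$, and tends to $-\infty$ otherwise. Therefore, $h^\Phi(x+\lambda t)=v$ for large $\lambda$. By Theorem 2.2, $h$ is admissible on every polyhedral cone. □

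**Remark 3.1.** Take $P=\mathbb R^3$, and let $R^*$ be the closed cone generated by $(0,0,1)$ and the vectors $(1/j,1/j^2,1)$, $j\ge1$. Then $R$ is nonpolyhedral and arises from an admissible function that takes negative values. A circular cone never does.

More generally, Theorems 3.1 and 3.2 and (6) give the following statement. A closed convex cone with nonempty interior lies at finite Hausdorff distance from a closed convex set without asymptotes if and only if its polar has countably many extreme rays. Thus, the polyhedrality conclusion of Ref. 7, Theorem 2, fails when finite Hausdorff distance replaces exact decomposition.

For semialgebraic data, infinitely many extreme rays cannot occur, and no iteration is needed.

**Theorem 3.3.** Let $C$ be semialgebraic, let $\operatorname{int}P\ne\emptyset$, and let $h(e)<0$ for some $e\in P$. Then $h$ is admissible on $P$ if and only if $(h,P)$ satisfies Condition 2.1. In that case, the cone (5) is polyhedral.

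**Proof.** Necessity follows from Theorem 2.2. Assume Condition 2.1. By Step 1 in the proof of Theorem 3.1, $R^*$ has countably many exposed rays. Their unit vectors form a semialgebraic set, by the Tarski–Seidenberg theorem, so there are finitely many. A compact convex set is the closed convex hull of its exposed points (see Ref. 11, Theorem 18.6). Applying this to a base of $R^*$, we see that $R$ is polyhedral.

Consider a derived pair $(h_t,P_t)$. Clearly, $h_t(e)<0$. If $s\in P_t$ and $h_t(s)\le0$, then $h_t(s+\varepsilon e)<0$ for $\varepsilon>0$, whence $s+\varepsilon e\in R+\mathbb Rt$. The latter cone is polyhedral, and so closed. Thus,

$$
\{s\in P_t:h_t(s)\le0\}=R+\mathbb Rt.
$$

Now, let $s\in P_t$ and $h_t(s)=0$. Choose $\lambda$ with $s+\lambda t\in R$, and put $u=s+(\lambda+1)t$. Then $u\in R$ and $h(u)\ge h_t(s)=0$, so $h(u)=0$. Both $y^Tt$ and $y^T(s+\lambda t)$ are nonpositive on $C$. Hence, for $y\in C$, we have $y^Tu=0$ exactly when $y^Tt=y^Ts=0$. By (2), $h_u=(h_t)_s$.

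Let $x\in P_t$ and $h_u(x)<0$. After translation along $t$, we may take $x\in P$. For large $\mu$, Condition 2.1 gives

$$
h_u(x)=h(x+\mu u)\ge h_t(x+\mu s)\ge h_u(x).
$$

Thus, the derived pair again takes a negative value, has a polyhedral cone (5), and satisfies Condition 2.1. Repeating the argument gives (e) of Theorem 2.2. □

## 4. Arbitrary Polyhedra

On a flat missing the origin, a quadratic form can reproduce any linear function. This makes the class of suitable terms much smaller.

**Theorem 4.1.** The function $F$ attains its infimum, for every symmetric $D$ and every nonempty polyhedron on which it is bounded below, if and only if $C$ is a polytope.

**Proof.** If $C$ is a polytope, the epigraph of $h$ is polyhedral, and the Frank–Wolfe theorem applies.

Conversely, let $t,u$ be linearly independent. Choose vectors $a,c$ with

$$
a^Tu=1,\quad a^Tt=0,\quad c^Tu=0,\quad c^Tt=-h(t),
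$$

and define $D$ by $\frac12x^TDx=(a^Tx)(c^Tx)$. On the line $u+\mathbb Rt$,

$$
F(u+\lambda t)=h(u+\lambda t)-\lambda h(t). \tag{7}
$$

This function is nonincreasing and bounded below by $-h(-u)$. If it attains its infimum, it is eventually constant. By homogeneity, $h(t+\varepsilon u)$ is then affine for small $\varepsilon\ge0$.

So, in every two-dimensional subspace, $h$ is linear on a sector on each side of every ray. By compactness of the circle, finitely many such sectors suffice. Thus, every affine image of $C$ in the plane is a polytope. Every two-dimensional projection of the cone generated by $C\times\{1\}$ is therefore finitely generated, and so closed. By Mirkil's theorem, $C$ is a polytope. □

**Remark 4.1.** Corollary 1 of Ref. 2 asserts attainment on all polyhedra for $h(x)=(x^TBx)^{1/2}$ and for $h(x)=\|Sx\|_p$. By Theorem 4.1, this fails for $1<p<\infty$ whenever the matrix has rank at least 2. For instance,

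$$
(x_1^2+x_2^2)^{1/2}-x_1x_2
$$

has the unattained infimum zero on the line $x_2=1$; compare the example in the introduction of Ref. 5. For rational data, however, the assertion survives for certain matrices $B$.

**Theorem 4.2.** Let $h(x)=(x^TBx)^{1/2}$, where $B$ is rational, symmetric, and positive semidefinite, with rank at least 2. The following statements are equivalent.

(a) For every rational symmetric $D$, the function $F$ attains its infimum on every nonempty rational polyhedron on which it is bounded below.

(b) The equation $t^TBt=1$ has no solution in $\mathbb Q^n$.

**Proof.** Let $t$ be a rational solution. Choose a rational $u$ with $t^TBu=0$ and $\beta=u^TBu>0$. The construction leading to (7) can be carried out with rational data. It gives

$$
F(u+\lambda t)=(\lambda^2+\beta)^{1/2}-\lambda,
$$

so (a) fails.

Conversely, let a finite infimum be unattained for rational $D,A,b$. Take $I,V,\Pi,g,Y$ from Lemma 2.1. The matrix $\Pi$ is rational, although $g$ need not be. The function $g^Tx+h(x)$ is bounded below on $Y$, so it is nonnegative on the recession cone

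$$
T=\{s\in V:As\le0,\ \Pi Ds=0\}.
$$

By Theorem 2.1, there is a $t\in T$ with

$$
g^Tt+h(t)=0<-g^Tt+h(t).
$$

After scaling, $h(t)=1$ and $g^Tt=-1$.

Choose a rational point $x^0$ with $A_Ix^0=b_I$, and any $x\in Y$. Since $x-x^0\in V$,

$$
s^TDx^0=s^TDx=g^Ts,\qquad s\in T.
$$

Hence, $W=\{s\in T:g^Ts=-1\}$ is a rational polyhedron. The convex quadratic function $s^TBs$ has minimum 1 on $W$, attained at $t$.

With the active set at $t$ fixed, the Kuhn–Tucker conditions for this minimum form a consistent rational linear system in $s$ and the multipliers. This system has a rational solution. By convexity, its component $s$ is optimal, so $s^TBs=1$, and (b) fails. □

**Remark 4.2.** A positive-definite rational form in at least four variables represents every positive rational number (Ref. 15, Chapter IV). Thus, (a) always fails when $\operatorname{rank}B\ge4$. In ranks 2 and 3, both outcomes occur. For example, let $m$ be a positive integer, and let

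$$
h(x)=\big(m(x_1^2+x_2^2+x_3^2)\big)^{1/2}.
$$

By the three-square theorem, (a) holds exactly when $m=4^i(8j+7)$ for some integers $i,j\ge0$.
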